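\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,tikz}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}

\renewcommand\a{\bm{a}}
\renewcommand\b{\bm{b}}
\renewcommand\c{\bm{c}}
\renewcommand\u{\bm{u}}
\renewcommand\v{\bm{v}}
\newcommand\e{\bm{e}}
\newcommand\h{\bm{h}}
\newcommand\p{\bm{p}}
\newcommand\q{\bm{q}}
\newcommand\w{\bm{w}}
\newcommand\x{\bm{x}}
\newcommand\y{\bm{y}}
\newcommand\z{\bm{z}}
\newcommand\bnu{\bm{\nu}}
\newcommand\bxi{\bm{\xi}}
\newcommand\bchi{\bm{\chi}}
\newcommand\one{\mathbf{1}}
\newcommand{\LF}{\mathrm{LF}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}

\title{The sample complexity of clustering\\ by leapfrog re-embedding}
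\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Tan and Vavasis re-embed data by multidimensional scaling of leapfrog distances and then apply sum-of-norms (SON) clustering. They prove that this pipeline recovers clusters with disjoint compact supports in $\R^d$ as the sample size tends to infinity. We determine how many samples it needs. If $d\ge2$ and the gaps between clusters lie between $\delta\le1$ and $\Delta$, the worst-case answer is $\Theta((\Delta^2/\delta^4)^d)$. For bounded gaps this is $\delta^{-4d}$, up to a logarithm the fourth power of what suffices for single linkage. The lower bound uses three convex clusters of equal mass. It holds for every embedding dimension and regularization parameter, for $k$-means in place of SON clustering, and even for approximate recovery. It also shows that re-embedding can destroy the recovery of arbitrarily well separated clusters. Finally, if the leapfrog distances are not squared before scaling, the sample complexity falls to $\Theta(\delta^{-2d})$, independently of $\Delta$.
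\end{abstract}

\section{Introduction}

The task of clustering is to divide points $\a_1,\ldots,\a_n\in\R^d$ into groups that reflect the structure of the distribution they came from. Sum-of-norms (SON) clustering, due to Pelckmans et al.~\cite{pelckmans}, Hocking et al.~\cite{hocking} and Lindsten et al.~\cite{lindsten}, does so by solving
\begin{equation}
\min_{\x_1,\ldots,\x_n}\ \frac12\sum_{i=1}^n\norm{\x_i-\a_i}^2+\lambda\sum_{i<j}\norm{\x_i-\x_j}
\label{eq:son}
\end{equation}
and grouping the indices whose optimal $\x_i$ coincide.

The method has known limitations. Nguyen and Mamitsuka~\cite{nguyen} show that its clusters lie in disjoint balls, and Dunlap and Mourrat~\cite{dunlap} show that it cannot separate two nearby balls. Jiang et al.~\cite{jtv} overcome both by changing coordinates first. They compute \emph{leapfrog} distances, which are shortest-path distances when a hop costs its squared length, and convert them to points $\b_1,\ldots,\b_n\in\R^L$ by multidimensional scaling (MDS). For a fixed density on finitely many disjoint, mildly regular compact sets, they prove that \eqref{eq:son} applied to the $\b_i$ recovers the clusters as $n\to\infty$. Their theorem does not say how large $n$ must be when the clusters are close together.

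The distances themselves are well understood. Howard and Newman~\cite{howard}, Hwang et al.~\cite{hwang} and Groisman et al.~\cite{groisman} show that they scale as $n^{-1/d}$ inside a regular domain. McKenzie and Damelin~\cite{mckenzie} apply this to clusters on disjoint manifolds. In our normalization, they bound intra-cluster distances by $O(n^{-1/d})$, while a gap of width $\delta$ costs at least $\delta^2$. Thus the distances reveal the clusters after $O(\delta^{-2d})$ samples, and one might hope to sharpen the guarantee of \cite{jtv} to this rate.

We show that this is impossible, and we find the correct rate. If the gaps lie between $\delta$ and $\Delta$, then
\[
n=\Theta\big((\Delta^2/\delta^4)^d\big)
\]
samples are sufficient and, in the worst case, necessary. For comparison, a standard covering argument shows that single linkage needs only $O(\delta^{-d}\log(1/\delta))$ samples for small $\delta$. The dependence on $\Delta$ means that moving one cluster farther away can make two others harder to tell apart. The lower bound also applies when the last step is $k$-means, a combination that Manousidaki et al.~\cite{manousidaki} use for single-cell data.

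Earlier work on MDS addresses related questions. Little et al.~\cite{little} give recovery conditions for noisy Euclidean data. Arias-Castro et al.~\cite{arias} prove perturbation bounds and observe that a nearly degenerate configuration can move by the square root of the perturbation of its Gram matrix. Sonthalia et al.~\cite{sonthalia} show that MDS of a non-Euclidean metric can deteriorate as $L$ grows. A square-root effect also drives our example. The work lies in producing it from sampled leapfrog distances, and in showing that no choice of $L$ or $\lambda$ avoids it.

Section~\ref{sec:pipeline} defines the pipeline, and Section~\ref{sec:lf} gives the bounds on leapfrog distance that we use. Section~\ref{sec:upper} states the upper bound. Section~\ref{sec:construction} constructs the hard distributions, and Section~\ref{sec:lower} states the lower bounds and their consequences. Section~\ref{sec:conc} lists open questions. Proofs are in the appendices.

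The loss can be repaired. Classical MDS squares its input, and we show that omitting this squaring brings the sample complexity down to exactly $\Theta(\delta^{-2d})$. Taking square roots of dissimilarities before scaling is an old device; see Gower and Legendre~\cite{gower}.

\section{From coordinates to distances and back}
\label{sec:pipeline}

Throughout, $d\ge2$ is fixed, $\a_1,\ldots,\a_n$ are independent samples from a density $f$, and
\[
\tau:=n^{-1/d}.
\]
As in \cite{jtv}, $f$ is \emph{admissible} with positive parameters $\ell,\theta,p,r_0$ if the following hold.
\begin{enumerate}
\item Its support is a disjoint union of compact sets $S_1,\ldots,S_K$, on which $f\ge\theta$.
\item Any two points of $S_k$ are joined by a curve in $S_k$ of length at most $\ell$.
\item For $\x\in S_k$ and $r\le r_0$, we have $\mathrm{vol}(B(\x,r)\cap S_k)\ge pr^d$.
\end{enumerate}
We assume $K\ge2$. The true clusters are $C_k:=\{i:\a_i\in S_k\}$, and the \emph{gaps} are the numbers $\mathrm{dist}(S_k,S_{k'})$ for $k\ne k'$.

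The \emph{cost} of a path through the samples is the sum of the squared lengths of its hops. The leapfrog distance $\LF(i,j)$ is the least cost of a path from $\a_i$ to $\a_j$. Given $\alpha\in\{1,2\}$ and a probability vector $\w\in\R^n$, put
\[
D(i,j):=\LF(i,j)^\alpha,\qquad J:=I-\one\w^T,\qquad G:=JDJ^T.
\]
Select $L\ge1$ orthonormal eigenvectors $\q_1,\ldots,\q_L$ of $G$, with eigenvalues $\mu_1,\ldots,\mu_L$. The new points are the columns of the matrix $B=[\b_1,\ldots,\b_n]$ whose $l$th row is $\sqrt{|\mu_l|}\,\q_l^T$.

The pipeline of \cite{jtv} has $\alpha=2$ and $\w=\e_1$, and selects eigenvalues in order of decreasing magnitude. Textbook MDS has $\alpha=2$ and $\w=\one/n$, and selects only negative eigenvalues of $G$, again by decreasing magnitude. All our results hold for both selection rules and for every $\w$, even one that depends on the data. The last step is SON clustering or $k$-means applied to the $\b_i$. By $k$-means we always mean a global minimizer of the $k$-means objective.

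An event holds \emph{with high probability} if it has probability at least $1-\exp(-n^\gamma)$ for $n\ge n_0$. Here $\gamma>0$ and $n_0$ may depend on $d$ and on fixed parameters such as $\ell,\theta,p,r_0$, but never on the gaps.

For a set $P$ of indices, let $\u_P$ be the uniform probability vector on $P$, so that $\c_P:=B\u_P$ is the centroid of the re-embedded set. If the entries of $\v$ sum to zero, then $J^T\v=\v$, and therefore
\begin{equation}
G\v=JD\v,\qquad \v^TG\v=\v^TD\v,\qquad
\norm{B^TB\v}\le\norm{G\v}\le2\sqrt n\norm{D\v}_\infty .
\label{eq:basic}
\end{equation}
For any $\v$, and any $l$ with $\mu_l\neq0$, we also have
\begin{equation}
|(B\v)(l)|=|\q_l^TG\v|/\sqrt{|\mu_l|}.
\label{eq:coord}
\end{equation}

\section{Bounds on leapfrog distance in $\R^d$}
\label{sec:lf}

The order of magnitude in the next two lemmas is known from \cite{howard,hwang,groisman}. We need versions that are uniform over a family of densities and assume no smoothness, so we give short proofs in Appendix~\ref{app:lf}. The first lemma removes the factor $n^\eta$ from \cite[Theorem 3]{jtv}.

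\begin{lemma}
\label{lem:lfupper}
Let $S$ be a compact set in which any two points are joined by a curve of length at most $\ell$. Suppose $\mathbb P[\a_1\in B(\x,r)]\ge(r/\omega)^d$ for all $\x\in S$ and $r\le r_0$. With high probability, whenever $\a_i$ and $\a_j$ are joined by a curve in $S$ of length $s$,
\[
\LF(i,j)=O\big(\omega\tau(s+\sqrt\tau)\big).
\]
The implied constant depends only on $d$.
\end{lemma}

\begin{lemma}
\label{lem:lflower}
Suppose $f\le H$ on a measurable set $S$. With high probability, every path from $\a_i$ to $\a_j$ that has cost $T$ and uses only samples in $S$ satisfies
\[
\norm{\a_i-\a_j}\le O(T/\tau)+\sqrt\tau .
\]
The implied constant depends only on $d$ and $H$.
\end{lemma}

\section{Recovery of clusters from finitely many samples}
\label{sec:upper}

The constants in the analysis of \cite{jtv} involve the smallest nonzero eigenvalue of a $K\times K$ matrix of inter-cluster distances. Cutting the spectrum at a fixed threshold removes this dependence (see Appendix~\ref{app:upper}).

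\begin{theorem}
\label{thm:upper}
There are $c_1,c_2>0$, depending only on $d,\ell,\theta,p,r_0$, with the following property. Let $f$ be admissible with all gaps in $[\delta,\Delta]$, and suppose that
\[
n\ge c_1(\Delta^2/\delta^4)^d\quad\text{if }\alpha=2,
\qquad\qquad
n\ge c_1\delta^{-2d}\quad\text{if }\alpha=1.
\]
Select eigenvalues as long as their magnitude exceeds $c_2n\delta^{2\alpha}$. With high probability $L\le K-1$, and both SON clustering with $\lambda=\delta^\alpha/(2n)$ and $k$-means with $K$ centers return exactly $C_1,\ldots,C_K$.
\end{theorem}

\section{Construction of the hard distributions}
\label{sec:construction}

A four-point example explains the idea. Take the shortest-path metric of a cycle whose sides have lengths $\tau,\Delta^2,\tau,\Delta^2$, with $\tau\ll\Delta^2$. Let $\v$ equal $+1$ on one long side and $-1$ on the other. For $\alpha=2$,
\[
D\v=\big(\Delta^4-\tau^2-(\Delta^2+\tau)^2\big)\v=-2\tau(\Delta^2+\tau)\,\v .
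\]
The corresponding MDS coordinate stretches the short sides from length $\tau$ to length of order $\Delta\sqrt\tau$.

Two clusters with parallel faces at distance $\Delta$ contain such cycles, because the gap can be crossed anywhere along the faces. We therefore expect the second coordinate to smear them over a length $\Delta\sqrt\tau$. This hides a third cluster at leapfrog distance $\delta^2$ if $\delta^4\ll\tau\Delta^2$. We must also stop the first coordinate, and all later ones, from detecting the third cluster. To this end we make its rows of $D$ nearly equal to those of a corner of the second cluster.

Fix constants $0<\kappa<\beta<1/4$. We take $\beta$ sufficiently small in terms of $d$, and then $\kappa$ sufficiently small in terms of $d$ and $\beta$. Given $0<\delta\le\Delta$, define $\phi\in(0,\pi/6]$ by $\sin\phi=\delta/(2\Delta)$, and let
\[
\bnu_\pm:=(\pm\sin\phi,\cos\phi,0,\ldots,0),\qquad
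\bxi_\pm:=(\pm\cos\phi,-\sin\phi,0,\ldots,0).
\]
Let $M_\pm$ be the orthogonal map that sends the first two coordinate vectors to $\bxi_\pm$ and $\bnu_\pm$ and fixes the others. Define
\begin{align*}
S_1&:=\{\x:\norm{\x}\le\beta,\ \bnu_+^T\x\le0,\ \bnu_-^T\x\le0\},\\
S_2&:=\Delta\bnu_++M_+[0,1]^d,\\
S_3&:=\Delta\bnu_-+M_-[0,\kappa]^d;
\end{align*}
see Figure~\ref{fig:example}. Let $f_{\delta,\Delta}$ be the equal mixture of the uniform distributions on $S_1,S_2,S_3$. Let $g_\delta$ be the equal mixture of the uniform distributions on $S_2,S_3$, constructed with $\Delta=\delta$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.95]
\filldraw[fill=blue!20] (0,0) -- (195:0.75) arc (195:345:0.75) -- cycle;
\node at (0,-0.42) {$S_1$};
\begin{scope}[rotate=-15]
\filldraw[fill=red!20] (0,3) rectangle (1.7,4.7);
\node at (0.85,3.85) {$S_2$};
\draw[dashed] (0,0) -- (0,3);
\draw[dashed] (0.4,0) -- node[right] {$\Delta$} (0.4,3);
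\end{scope}
\begin{scope}[rotate=15]
\filldraw[fill=green!30] (-0.22,3) rectangle (0,3.22);
\node at (-0.55,3.2) {$S_3$};
\draw[dashed] (0,0) -- node[left] {$\Delta$} (0,3);
\end{scope}
\draw[<->] (105:3) -- node[above] {$\delta$} (75:3);
\end{tikzpicture}
\caption{The support of $f_{\delta,\Delta}$ for $d=2$. The dashed lines are the three crossings used in the proof. The two that end in $S_2$ are the long sides of the four-point cycle.}
\label{fig:example}
\end{figure}

The gap between $S_2$ and $S_3$ is $\delta$, and the other two gaps are $\Delta$. All three sets are convex and have diameter at most $\sqrt d$. Their volumes lie in $[\kappa^d,1]$, since $S_1$ contains a ball of radius $\beta/4$. Shrinking $S_k$ toward a point $\x\in S_k$ shows that
\begin{equation}
\mathrm{vol}(B(\x,r)\cap S_k)\ge(r/\diam S_k)^d\,\mathrm{vol}(S_k)\qquad(r\le\diam S_k).
\label{eq:convex}
\end{equation}
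Hence $f_{\delta,\Delta}$ and $g_\delta$ are admissible with parameters that depend only on $d$.

\section{Failure of recovery after re-embedding}
\label{sec:lower}

Put $\zeta:=\kappa^{d+1}$, a constant that depends only on $d$. We call a clustering \emph{accurate} if each true cluster $C_k$ has a computed cluster $\hat C_k$ whose symmetric difference with $C_k$ has at most $\zeta n$ elements.

\subsection{Lower bounds}

Our main result is the following.

\begin{theorem}
\label{thm:three}
Let $\alpha=2$ and $f=f_{\delta,\Delta}$, and suppose that
\begin{equation}
\max\{\Delta^3,(\kappa\Delta^2)^{-d}\}\le n\le(\kappa\Delta^2/\delta^4)^d .
\label{eq:window}
\end{equation}
With high probability, the following holds simultaneously for all $L$. SON clustering of $\b_1,\ldots,\b_n$ is not accurate for any $\lambda$, and $k$-means is not accurate for any number of centers.
\end{theorem}

For $\Delta=1$, the range \eqref{eq:window} contains every $n$ from a constant up to $\kappa^d\delta^{-4d}$. The proof, in Appendices~\ref{app:structure} and \ref{app:lower}, has three parts.
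\begin{enumerate}
\item We estimate $D$ and show that $G$ has a second eigenvalue of order $n\tau\Delta^2$.
\item We show that in an accurate clustering, the centroids of $\hat C_2$ and $\hat C_3$ must be very close, whatever the value of $L$. Optimality then forces every cluster to be very tight in every coordinate.
\item We contradict this tightness, using the second coordinate if $L\ge2$ and the first if $L=1$.
\end{enumerate}

The same argument gives a bound for two clusters, with or without squaring.

\begin{theorem}
\label{thm:two}
Let $\alpha\in\{1,2\}$, $f=g_\delta$ and $n\le(\kappa/\delta^2)^d$. Then the conclusion of Theorem~\ref{thm:three} holds.
\end{theorem}

\subsection{Consequences}

Fix admissibility parameters that accommodate the examples above. Let $N_\alpha(\delta,\Delta)$ be the least positive integer $N$ with the following property: for every $n\ge N$ and every admissible $f$ with gaps in $[\delta,\Delta]$, with probability at least $1/2$ there are $L$ and $\lambda$ for which SON clustering of the $\b_i$ returns the true clusters. The next two corollaries are proved in Appendix~\ref{app:cor}.

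\begin{corollary}
\label{cor:tight}
Uniformly over $0<\delta\le\min\{1,\Delta\}$,
\[
N_2(\delta,\Delta)=\Theta\big((\Delta^2/\delta^4)^d\big)
\qquad\text{and}\qquad
N_1(\delta,\Delta)=\Theta(\delta^{-2d}).
\]
The same holds with $k$-means as the last step.
\end{corollary}

Three clusters are needed for the larger rate. If $K=2$ there is only one gap, and Theorem~\ref{thm:upper} gives $O(\delta^{-2d})$.

The second corollary shows that re-embedding can turn an easy instance into one on which the same clustering method fails.

\begin{corollary}
\label{cor:harm}
Fix any $\delta\ge30\sqrt d$. Let $\Delta$ be sufficiently large, and draw $n$ samples from $f_{\delta,\Delta}$, where $n$ lies in the nonempty range $\Delta^3\le n\le(\kappa/\delta^4)^d\Delta^{2d}$. With high probability, SON clustering with $\lambda=\delta/(2n)$ and $k$-means with three centers both recover the clusters exactly from the original points, while after re-embedding with $\alpha=2$ neither method is accurate for any choice of parameters.
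\end{corollary}

\section{Conclusion and future direction}
\label{sec:conc}

The recovery theorem of \cite{jtv} can be made to hold from $O((\Delta^2/\delta^4)^d)$ samples onward. No better analysis, and no better rule for choosing $L$ or $\lambda$, can lower this order. Omitting the squaring in MDS lowers it to $\delta^{-2d}$.

Several questions remain. Our examples use parallel faces and two equal gaps, and we have not determined the rate for a generic configuration. The lower bounds concern SON clustering and $k$-means, and say nothing about a last step based on connectivity, such as single linkage. The constants depend on $d$ and have not been optimized. Finally, it would be interesting to find the rate when a hop costs a higher power of its length, since the random fluctuations of the gaps then become important.

\appendix

\section{Proofs of the bounds on leapfrog distance}
\label{app:lf}

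\begin{proof}[Proof of Lemma~\ref{lem:lfupper}]
Put $\sigma:=\omega\tau$. A ball of radius $h\sigma\le r_0$ centered in $S$ has probability at least $h^d/n$. Let $U$ be a maximal subset of $S$ whose points are more than $\sigma$ apart. Then $|U|\le2^dn$, and every point of $S$ is within $\sigma$ of $U$. Join two points of $U$ if they are within $3\sigma$. If $\a_i,\a_j$ are joined by a curve of length $s$, their nearest points in $U$ are joined by a graph path with at most $s/\sigma+2$ vertices.

For each pair of points of $U$, fix in advance a graph path $\x_1,\ldots,\x_k$ between them with the fewest vertices. Let $m:=\max\{k,\lceil\sqrt\tau/\sigma\rceil\}$, and let $\rho_t$ be the distance from $\x_t$ to the nearest sample. Let $h_0$ be a large power of two depending on $d$. For each power of two $h\in[h_0,r_0/\sigma]$, put $N_h:=|\{t:\rho_t>h\sigma\}|$.

A ball of radius $2h\sigma$ contains at most $(5h)^d$ points of $U$. So if $N_h>5^dm/h^3$, a greedy choice finds $u:=\lceil m/h^{d+3}\rceil$ of the balls $B(\x_t,h\sigma)$ that are disjoint and contain no sample. This has probability at most
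\[
\binom mu e^{-uh^d}\le\big(eh^{d+3}e^{-h^d}\big)^u\le e^{-uh^d/2}\le e^{-m^{1/4}/2},
\]
because $uh^d\ge\max\{m/h^3,h\}\ge m^{1/4}$. We have $m\ge n^{1/(2d)}/\omega$, and there are $O(n^2\log n)$ choices of the pair and of $h$. Hence with high probability $N_h\le5^dm/h^3$ for all of them.

For the largest $h$ this bound is less than $1$ when $n$ is large, since $m\le(\ell+1)/\sigma+2$ and $h\ge r_0/(2\sigma)$. Therefore
\[
\sum_t\rho_t^2\le m(h_0\sigma)^2+\sum_h(2h\sigma)^2N_h=O(m\sigma^2).
\]
Travel from $\a_i$ to $\a_j$ through the samples nearest to $\x_1,\ldots,\x_k$. The cost is $O(k\sigma^2+\sum_t\rho_t^2)=O(m\sigma^2)=O(\sigma(s+\sqrt\tau))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lflower}]
It suffices to consider paths without repeated vertices. Put $A:=\pi(e^2H)^{2/d}$. For every $\x$,
\[
\int_S\exp\big(-A\norm{\x-\y}^2/\tau^2\big)f(\y)\,d\y\le H(\pi\tau^2/A)^{d/2}=e^{-2}/n .
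\]
Sum $\exp(k-AT/\tau^2)$ over all such paths in $S$, where $k\ge1$ is the number of hops and $T$ is the cost. The sum has expectation at most $\sum_{k\ge1}n^{k+1}e^k(e^{-2}/n)^k\le n$. By Markov's inequality, with probability at least $1-n\exp(-\tau^{-1/2})$ every path satisfies $k\le AT/\tau^2+\tau^{-1/2}$. A hop of length $x$ satisfies $x\le(x^2/\tau+\tau)/2$. Summing over the hops gives $\norm{\a_i-\a_j}\le(1+A)T/(2\tau)+\sqrt\tau/2$.
\end{proof}

\section{Proof of the recovery guarantee (Theorem~\ref{thm:upper})}
\label{app:upper}

We use the following sufficient condition \cite[Theorem 6]{jtv}, which comes from Chiquet et al.~\cite{chiquet} and Jiang et al.~\cite{jvz}. SON clustering places a set of $m$ points in one cluster if its diameter is at most $\lambda m$. It places two points in different clusters if their distance exceeds $2(n-1)\lambda$.

\begin{lemma}
\label{lem:sufficient}
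Suppose $n$ points form $K$ groups, each of size at least $p_0n$ and diameter at most $r:=p_0R/8$, whose centroids are at least $R>0$ apart. Then SON clustering with $\lambda=R/(2n)$ and $k$-means with $K$ centers both return these groups.
\end{lemma}

\begin{proof}
We have $r\le\lambda p_0n$. By convexity, any two groups contain a pair of points at distance at least $R>2(n-1)\lambda$. This settles SON clustering.

The optimal $k$-means cost is at most $nr^2$. So each group has a point within $r/\sqrt{p_0}$ of some optimal center, and the whole group is within $2r/\sqrt{p_0}\le R/4$ of that center. Points of different groups are at least $R-2r\ge3R/4$ apart. Hence these $K$ centers are distinct, and each point is strictly closest to the center of its own group.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In this proof constants may depend on the admissibility parameters. Put $p_0:=\theta pr_0^d/2$ and $g:=\delta^{2\alpha}$. Each $S_k$ has probability at least $2p_0$, so $K\le1/(2p_0)$, and with high probability every $|C_k|\ge p_0n$.

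By Lemma~\ref{lem:lfupper}, each $C_k$ has leapfrog diameter $O(\tau)$. For each $k\ne k'$, fix a closest pair of points of $S_k$ and $S_{k'}$. With high probability, each of these points has a sample from its own component within distance $\sqrt\tau$. Thus all leapfrog distances are $O(\Delta^2+\tau)$.

Let $\eps$ be the maximum of $\norm{D(\e_i-\e_j)}_\infty$ over $i,j$ in a common cluster. By the triangle inequality, $\eps=O(\tau)$ if $\alpha=1$, and $\eps=O(\tau(\Delta^2+\tau))$ if $\alpha=2$. In the latter case the hypothesis says $\tau\le c_1^{-1/d}\delta^4/\Delta^2\le\Delta^2$. In both cases a large $c_1$ ensures
\[
\eps\le p_0^{3/2}g/32 .
\]
Set $c_2:=p_0/4$, so that the threshold is $np_0g/4$.

\emph{Dimension.} Choose a representative of each cluster, and form $\bar D$ from $D$ by replacing both indices by their representatives. The entries of $D-\bar D$ are at most $2\eps$ in magnitude, so $\norm{G-J\bar DJ^T}_2\le8n\eps\le np_0g/4$. The range of $\bar D$ lies in the span of the cluster indicators. This span contains $\one$, and $J\one=0$, so $J\bar DJ^T$ has rank at most $K-1$. Weyl's inequality gives $L\le K-1$.

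\emph{Intra-cluster distance.} For $i,j$ in a common cluster, \eqref{eq:basic} and \eqref{eq:coord} give
\[
\norm{\b_i-\b_j}^2\le\frac{\norm{G(\e_i-\e_j)}^2}{np_0g/4}\le\frac{16\eps^2}{p_0g}\le\frac{p_0^2g}{64}.
\]

\emph{Inter-cluster distance.} Let $\v:=\u_{C_k}-\u_{C_{k'}}$ with $k\ne k'$, so that $\norm{\v}^2\le2/(p_0n)$. Entries of $D$ are at least $g$ between clusters and at most $\eps$ within a cluster. Hence $-\v^TG\v\ge2g-2\eps$. Under either selection rule, every discarded eigenvalue is at least $-np_0g/4$. Therefore
\[
\norm{B\v}^2\ge-\v^TG\v-\frac{np_0g}{4}\norm{\v}^2\ge2g-2\eps-\frac g2\ge g .
\]
Now apply Lemma~\ref{lem:sufficient} with $R=\sqrt g$.
\end{proof}

\section{Structure of the hard distributions}
\label{app:structure}

In this appendix and the next, the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $d$. Those in $O_\beta(\cdot)$ and $\Omega_\beta(\cdot)$ may also depend on $\beta$. None depends on $\kappa$. The threshold $n_0$ is chosen after $\kappa$, and in particular $\sqrt\tau\le\kappa$.

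We work in the setting of Theorem~\ref{thm:three} and put $\eps:=\tau\Delta^2$. Condition \eqref{eq:window} gives
\begin{equation}
\Delta\le n^{1/3},\qquad \eps\le\kappa\Delta^4,\qquad \tau^2\le\kappa\eps,\qquad \delta^4\le\kappa\eps .
\label{eq:scales}
\end{equation}

\subsection{Structure of the leapfrog distances}

It is convenient to close the gaps. Define $\p_i$ to be $\a_i$, $\a_i-\Delta\bnu_+$ or $\a_i-\Delta\bnu_-$ according as $i$ lies in $C_1$, $C_2$ or $C_3$. Then
\begin{equation}
\norm{\a_i-\a_j}^2\ge\norm{\p_i-\p_j}^2+
\begin{cases}\Delta^2,& i\in C_1,\ j\in C_2\cup C_3,\\ 0,& i,j\in C_2\cup C_3.\end{cases}
\label{eq:fold}
\end{equation}
Indeed, in the first case $\a_j-\a_i=(\p_j-\p_i)+\Delta\bnu_\pm$, and $\bnu_\pm^T(\p_j-\p_i)\ge0$. If $i\in C_2$ and $j\in C_3$, then $\a_i-\a_j=(\p_i-\p_j)+(\delta,0,\ldots,0)$, and the first coordinate of $\p_i-\p_j$ is nonnegative.

\begin{lemma}
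\label{lem:geometry}
The following hold with high probability.
\begin{enumerate}[(a)]
\item Each $|C_k|\ge0.3n$. For $\x\in S_k$ and $r\in[\kappa,1]$, the ball $B(\x,r)$ contains $\Omega(r^dn)$ samples from $S_k$.
\item If $i,j$ lie in a common cluster, then $\LF(i,j)=O(\tau(\norm{\p_i-\p_j}+\kappa))$. If $i,j\in C_1$, then $\LF(i,j)=O(\beta\tau(\norm{\p_i-\p_j}+\kappa))$.
\item If $i,j\in C_2\cup C_3$, then $\LF(i,j)\le2\delta^2+O(\tau(\norm{\p_i-\p_j}+\kappa))$.
\item Consider a path from $i$ to $j$ whose vertices after the first all lie in $C_2\cup C_3$. Write its cost as $\Delta^2+T$ if $i\in C_1$, and as $T$ otherwise. Then $T\ge0$ and $\norm{\p_i-\p_j}=O(T/\tau+\kappa)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:convex} and Hoeffding's inequality, applied to the sets $S_k$ and to the finitely many balls with dyadic radii in $[\kappa/4,1]$ centered on a $(\kappa/2)$-net. Part (b) is Lemma~\ref{lem:lfupper} with $\omega=3\diam S_k$ and $r_0=\diam S_k$.

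With high probability, both $C_2$ and $C_3$ contain an index $m$ with $\norm{\p_m}\le\sqrt{\kappa\tau}$. The hop between these two samples costs at most $(\delta+2\sqrt{\kappa\tau})^2\le2\delta^2+8\kappa\tau$. Since $\norm{\p_j}=O(\kappa)$ on $C_3$, part (c) follows from (b).

In (d), $T\ge0$ by \eqref{eq:fold}, and the bound is trivial if $T\ge\tau$. Otherwise \eqref{eq:fold} shows that each hop moves $\p$ by at most $\sqrt\tau\le\kappa$. The displacement between the first and last visits to $C_3$, if there are any, is $O(\kappa)$. The rest of the path consists of at most three single hops and at most two subpaths inside $S_2$, each subpath having cost at most $T$. Apply Lemma~\ref{lem:lflower} to these subpaths with $S=S_2$ and $H=1$.
\end{proof}

We next find the three crossings of Figure~\ref{fig:example}. Let $\z_1:=0$ and $\z_2:=(\beta/2)\bxi_+$.

\begin{lemma}
\label{lem:bridges}
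With high probability there are $i_1,i_2,i_3\in C_1$, $j_1,j_2\in C_2$ and $j_3\in C_3$ such that $\norm{\a_{i_t}-\a_{j_t}}^2\le\Delta^2+\kappa\tau$ for $t=1,2,3$. The points $\p_{i_t},\p_{j_t}$ lie within $O(\kappa)$ of $\z_2$ for $t=2$, and within $O(\kappa)$ of $\z_1$ for $t=1,3$.
\end{lemma}

\begin{proof}
For $t=1,2$, consider the $(d-1)$-dimensional cube $\z_t+M_+([0,\kappa]\times\{0\}\times[0,\kappa]^{d-2})$. Pack it with cubes of side $s:=\sqrt{\kappa\tau/(2d)}$. At least $cn^{(d-1)/(2d)}\ge cn^{1/4}$ of them fit, where $c>0$ denotes a constant, varying from line to line, that may depend on $\kappa$. Put $\eta:=\kappa\tau n^{-1/3}/16$. With each small cube $F$ associate the two boxes
\[
F+[-\eta,0]\bnu_+\subseteq S_1\qquad\text{and}\qquad F+[\Delta,\Delta+\eta]\bnu_+\subseteq S_2 .
\]
The first inclusion uses $\bnu_-^T\bxi_+\le0\le\bnu_-^T\bnu_+$. Because $\Delta\le n^{1/3}$, a hop between the two boxes costs at most $(\Delta+2\eta)^2+(d-1)s^2\le\Delta^2+\kappa\tau$.

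Except with probability $e^{-\Omega(n)}$, the sample can be coupled to contain a Poisson process of intensity $nf/2$. The counts of this process in the boxes are independent, with means at least
\[
n\eta s^{d-1}/6\ge cn^{1/6-1/(2d)}\ge cn^{-1/12}.
\]
For each $F$, both boxes are therefore occupied with probability at least $cn^{-1/6}$. The probability that this fails for every $F$ is at most $\exp(-cn^{1/12})$. The case $t=3$ is the mirror image of the case $t=1$.
\end{proof}

Travel in the dense cluster $S_1$ is cheaper than in $S_2$. This lets us compute distances across the large gap quite precisely.

\begin{lemma}
\label{lem:cross}
With high probability, for all $m\in C_1$, $j\in C_2\cup C_3$ and $t\in\{1,2\}$,
\begin{equation}
\LF(m,j)=\Delta^2+\LF(m,i_t)+O\big(\tau(\norm{\p_j-\z_t}+\kappa)\big).
\label{eq:cross}
\end{equation}
Moreover $\LF(m,j)\ge\Delta^2+\Omega(\tau)$ if $\norm{\p_j}\ge1/2$, and $\LF(i_1,i_2)=\Omega_\beta(\tau)$.
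\end{lemma}

\begin{proof}
For the upper bound in \eqref{eq:cross}, use Lemma~\ref{lem:geometry}(b) along the route $m,i_t,j_t,j$ if $j\in C_2$, and along $m,i_t,i_3,j_3,j$ if $j\in C_3$.

For the lower bound, let $i$ be the last vertex in $C_1$ on a shortest path from $m$ to $j$. By Lemma~\ref{lem:geometry}(d),
\[
\LF(m,j)=\LF(m,i)+\Delta^2+T,\qquad\text{where }\norm{\p_i-\p_j}=O(T/\tau+\kappa).
\]
Lemma~\ref{lem:geometry}(b) then gives
\[
\LF(i,i_t)\le O(\beta T)+O\big(\tau(\norm{\p_j-\z_t}+\kappa)\big).
\]
For small $\beta$ the first term is at most $T$. The lower bound now follows from $\LF(m,i_t)\le\LF(m,i)+\LF(i,i_t)$.

If $\norm{\p_j}\ge1/2$, then $\norm{\p_i-\p_j}\ge1/4$, and so $T=\Omega(\tau)$. Finally, $\LF(i_1,i_2)=O(\tau)<\Delta^2$, so a shortest path from $i_1$ to $i_2$ stays in $S_1$. Its endpoints are at least $\beta/4$ apart, and Lemma~\ref{lem:lflower} applies with $H=O_\beta(1)$.
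\end{proof}

From now on we assume the conclusions of Lemmas~\ref{lem:geometry}--\ref{lem:cross}. The rest of the proof is deterministic, which is why it covers all $\w$, $L$ and $\lambda$ at once.

\subsection{Structure of $D$}

Call $C_1$ and $C_2\cup C_3$ the two \emph{sides}. By Lemma~\ref{lem:geometry}(b),(c) and \eqref{eq:scales},
\begin{equation}
D(i,j)=O(\delta^4+\tau^2)=O(\kappa\eps)\qquad\text{for $i,j$ on the same side.}
\label{eq:Dsame}
\end{equation}
Squaring \eqref{eq:cross} gives, for $m\in C_1$, $j\in C_2\cup C_3$ and $t\in\{1,2\}$,
\begin{equation}
D(m,j)=\Delta^4+2\Delta^2\LF(m,i_t)+O\big(\eps(\norm{\p_j-\z_t}+\kappa)\big)=\Delta^4+O(\eps).
\label{eq:Dcross}
\end{equation}
The next lemma says that, at scale $\eps$, the rows of $D$ do not detect the gap between $S_2$ and $S_3$.

\begin{lemma}
For $i,j$ on the same side,
\begin{equation}
\norm{D(\e_i-\e_j)}_\infty=O\big(\eps(\norm{\p_i-\p_j}+\kappa)\big).
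\label{eq:lip}
\end{equation}
\end{lemma}

\begin{proof}
All leapfrog distances are $O(\Delta^2)$, so $|D(i,m)-D(j,m)|=O(\Delta^2\LF(i,j))$ for every $m$. With Lemma~\ref{lem:geometry}(b), this proves \eqref{eq:lip} within a cluster. For $j\in C_3$, equations \eqref{eq:Dsame} and \eqref{eq:Dcross} with $t=1$ give $\norm{D(\e_{j_1}-\e_j)}_\infty=O(\kappa\eps)$. The case $i\in C_2$, $j\in C_3$ follows by passing through $j_1$.
\end{proof}

\subsection{Structure of $G$}

Let $\bchi$ be the indicator vector of $C_1$, and put $\h:=J\bchi=\bchi-(\w^T\bchi)\one$. Then
\[
n/5\le|C_1|(n-|C_1|)/n\le\norm{\h}^2\le n .
\]
By \eqref{eq:Dsame} and \eqref{eq:Dcross}, $D$ differs entrywise by $O(\eps)$ from $\Delta^4(\bchi\one^T+\one\bchi^T-2\bchi\bchi^T)$. Since $J\one=0$,
\begin{equation}
G=-2\Delta^4\h\h^T+E,\qquad\text{where the entries of $E$ are $O(\eps)$.}
\label{eq:G}
\end{equation}

\begin{lemma}
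\label{lem:spectrum}
Under either selection rule, the first two eigenpairs satisfy
\[
|\mu_1|=\Theta(n\Delta^4),\qquad|\h^T\q_1|=\Omega(\sqrt n),\qquad
|\mu_2|=\Omega_\beta(n\eps),\qquad|\h^T\q_2|=O(\kappa\sqrt n).
\]
\end{lemma}

\begin{proof}
We have $\norm{E}_2=O(n\eps)=O(\kappa n\Delta^4)$. By Weyl's inequality, $\mu_1=-\Theta(n\Delta^4)$ and all other eigenvalues are $O(n\eps)$. The estimates of the two inner products follow from the identities
\[
\mu_1=-2\Delta^4(\h^T\q_1)^2+\q_1^TE\q_1,\qquad 2\Delta^4(\h^T\q_2)\h=(E-\mu_2I)\q_2 .
\]

To bound $|\mu_2|$ from below we use the four-point cycle. For $\rho\in[\kappa,\beta/8]$ and $t=1,2$, let
\[
X_t:=\{i\in C_1:\norm{\p_i-\z_t}\le\rho\},\qquad Y_t:=\{j\in C_2:\norm{\p_j-\z_t}\le\rho\},
\]
and put $\v:=\u_{X_1}-\u_{X_2}+\u_{Y_1}-\u_{Y_2}$. By \eqref{eq:Dcross} and Lemma~\ref{lem:geometry}(b), the entries of $D$ on $X_t\times Y_{t'}$ equal $\Delta^4+2\Delta^2\LF(i_t,i_{t'})+O(\rho\eps)$. Together with \eqref{eq:Dsame}, this gives
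\[
-\v^TG\v=8\Delta^2\LF(i_1,i_2)+O(\rho\eps).
\]
By Lemma~\ref{lem:cross}, the right side is $\Omega_\beta(\eps)$ for a suitable $\rho$ that depends only on $d$ and $\beta$. Lemma~\ref{lem:geometry}(a) gives $\norm{\v}^2=O_\beta(1/n)$. Also $\h^T\v=0$, because $\v$ sums to zero on each cluster.

In the orthonormal basis $\h/\norm{\h}$, $\v/\norm{\v}$, the quadratic form of $-G$ therefore has diagonal entries $\Omega(n\eps/\kappa)$ and $\Omega_\beta(n\eps)$, and off-diagonal entry $O(n\eps)$. For small $\kappa$, both eigenvalues of this $2\times2$ matrix are $\Omega_\beta(n\eps)$. By the Courant--Fischer theorem, $G$ has two negative eigenvalues of magnitude $\Omega_\beta(n\eps)$.
\end{proof}

\section{Proofs of the lower bounds}
\label{app:lower}

\subsection{A necessary condition for optimality}

We use only two properties of the last step. For SON clustering they follow from the fact that clusters lie in disjoint balls, proved in \cite{nguyen} and \cite[Proposition 1.8]{dunlap}. We include the short derivation.

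\begin{lemma}
\label{lem:necessary}
Apply SON clustering or $k$-means to $\b_1,\ldots,\b_n$. Let $P\ne P'$ be computed clusters of size at least $n/4$, and put $s:=\norm{\c_{P'}-\c_P}$. Then
\begin{enumerate}[(a)]
\item $(\c_{P'}-\b_i)^T(\c_{P'}-\c_P)\ge s^2/4$ for all $i\in P$;
\item $\sum_{i\in Q}|\b_i(l)-\c_Q(l)|\le2ns$ for every computed cluster $Q$ and every $l\le L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider SON clustering. Let $\x_Q$ be the common optimal value on a cluster $Q$, and let $\bm g_{QQ'}$ be the unit vector in the direction $\x_Q-\x_{Q'}$. Optimality gives $\b_i=\x_i+\lambda\sum_{j\ne i}\bm g_{ij}$. Here $\bm g_{ij}=-\bm g_{ji}$, $\norm{\bm g_{ij}}\le1$, and $\bm g_{ij}=\bm g_{QQ'}$ for $i\in Q$ and $j\in Q'\ne Q$. Averaging over $Q$ yields
\[
\c_Q=\x_Q+\lambda\sum_{Q'\ne Q}|Q'|\,\bm g_{QQ'},\qquad\norm{\b_i-\c_Q}\le\lambda|Q|\quad(i\in Q).
\]
The gradient of the norm is monotone, so $(\bm g_{PQ}-\bm g_{P'Q})^T\bm g_{PP'}\ge0$ for $Q\ne P,P'$. Hence
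\[
s\ge(\c_P-\c_{P'})^T\bm g_{PP'}\ge\lambda(|P|+|P'|)\ge\lambda n/2 .
\]
This gives (b). The left side of (a) is at least $s^2-\lambda|P|s\ge s^2|P'|/(|P|+|P'|)\ge s^2/4$.

For $k$-means, (a) follows from $\norm{\b_i-\c_P}\le\norm{\b_i-\c_{P'}}$. For (b), call the sum $A$, and assume by symmetry that $Q\ne P'$. Reassigning $P'$ to the center $\c_P$ raises the cost by $|P'|s^2\le ns^2$. Using the freed center for $\{i\in Q:\b_i(l)>\c_Q(l)\}$ lowers the cost by at least $(A/2)^2/n$. Optimality gives $A\le2ns$.
\end{proof}

The left side of (a) equals $(\u_{P'}-\e_i)^TB^TB(\u_{P'}-\u_P)$, and $\norm{\u_{P'}-\u_P}^2\le8/n$. By \eqref{eq:basic} we obtain a bound that does not involve $L$:
\begin{equation}
\norm{\c_{P'}-\c_P}^2=O\big(\norm{D(\u_{P'}-\e_i)}_\infty\big)\qquad\text{for every }i\in P.
\label{eq:key}
\end{equation}

\subsection{Three clusters (proof of Theorem~\ref{thm:three})}

Suppose that some choice of parameters gives an accurate clustering. The clusters $\hat C_1,\hat C_2,\hat C_3$ are then distinct and have size at least $n/4$. Write $\u_k:=\u_{\hat C_k}$ and $s:=\norm{B(\u_3-\u_2)}$.

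\begin{claim}
\label{cl:pure}
The cluster $\hat C_3$ contains no element of $C_1$.
\end{claim}

\begin{proof}
Suppose $i\in\hat C_3\cap C_1$, and put $\v:=\u_1-\u_3$. All but a fraction $4\zeta$ of $\hat C_1$ lies in $C_1$, and the entries of $D$ are $O(\Delta^4)$. So \eqref{eq:key} and \eqref{eq:lip} give
\[
\norm{B\v}^2=O\big(\norm{D(\u_1-\e_i)}_\infty\big)=O(\eps+\zeta\Delta^4)=O(\kappa\Delta^4).
\]
On the other hand, $\h^T\v=\bchi^T\v\ge1/2$. By \eqref{eq:G} and Lemma~\ref{lem:spectrum},
\[
|\q_1^TG\v|\ge\Delta^4|\h^T\q_1|-O(\eps\sqrt n)=\Omega(\Delta^4\sqrt n).
\]
Then \eqref{eq:coord} gives $\norm{B\v}^2=\Omega(\Delta^4)$, a contradiction for small $\kappa$.
\end{proof}

By Lemma~\ref{lem:geometry}(a), there are $\Omega(\kappa^dn)>\zeta n$ indices $j\in C_2$ with $\norm{\p_j}\le\kappa$. Choose one of them, $j_0$, that lies in $\hat C_2$. By Claim~\ref{cl:pure}, all of $\hat C_3$ is on the same side as $j_0$, and all but a fraction $4\zeta$ of it lies in $C_3$. Hence \eqref{eq:lip} and \eqref{eq:key} give
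\begin{equation}
\norm{D(\u_3-\e_{j_0})}_\infty=O(\kappa\eps)\qquad\text{and}\qquad s^2=O(\kappa\eps).
\label{eq:close}
\end{equation}

\begin{claim}
\label{cl:flat}
Let $r:=\kappa^{1/(2d+2)}$. If $l\le L$ and $|\mu_l|=\Omega_\beta(n\eps)$, then $\norm{\q_l-a\h}=O_\beta(r)$ for some $a\in\R$.
\end{claim}

\begin{proof}
Put $\y:=\sqrt n\,\q_l$ and $\bar y_k:=\u_k^T\y$. Since $\b_i(l)=\sqrt{|\mu_l|/n}\;y_i$, Lemma~\ref{lem:necessary}(b) and \eqref{eq:close} give
\[
\sum_{j\in\hat C_k}|y_j-\bar y_k|=O_\beta(n\sqrt\kappa)\quad\text{for each }k,
\qquad|\bar y_2-\bar y_3|=O_\beta(\sqrt\kappa).
\]
For $i,j$ in a common true cluster, \eqref{eq:basic} and \eqref{eq:lip} give
\[
|y_i-y_j|\le\sqrt n\,\norm{G(\e_i-\e_j)}/|\mu_l|=O_\beta(\norm{\p_i-\p_j}+\kappa).
\]
Fix $i\in C_k$. By Lemma~\ref{lem:geometry}(a), there are $\Omega(r^dn)$ indices $j\in C_k\cap\hat C_k$ with $\norm{\p_i-\p_j}\le r$. One of them satisfies $|y_j-\bar y_k|=O_\beta(\sqrt\kappa/r^d)=O_\beta(r)$. Thus $|y_i-\bar y_k|=O_\beta(r)$ for every $i\in C_k$.

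It follows that $\y$ is entrywise within $O_\beta(r)$ of a linear combination of $\bchi$ and $\one$. Now $J\y=\y$, because $\y$ lies in the range of $G$ and $J^2=J$. Applying $J$ shows that $\y$ is entrywise within $O_\beta(r)$ of a multiple of $\h$.
\end{proof}

\paragraph{The case $L\ge2$.}
Lemma~\ref{lem:spectrum} and Claim~\ref{cl:flat} give $\norm{\q_2-a\h}=O_\beta(r)\le1$, so $|a|=O(1/\sqrt n)$. Then
\[
1=\q_2^T\q_2=a\,\h^T\q_2+O_\beta(r)=O(\kappa)+O_\beta(r),
\]
which is false for small $\kappa$.

\paragraph{The case $L=1$.}
Lemma~\ref{lem:necessary}(a), \eqref{eq:basic}, \eqref{eq:coord} and \eqref{eq:close} now give the stronger bound
\[
s\le4|B(\u_3-\e_{j_0})|\le\frac{4\norm{G(\u_3-\e_{j_0})}}{\sqrt{|\mu_1|}}=O(\kappa\eps/\Delta^2)=O(\kappa\tau).
\]
Let
\[
Y:=\{j\in C_2\cap\hat C_2:\norm{\p_j}\le\beta\},\qquad Y':=\{j\in C_2\cap\hat C_2:\norm{\p_j}\ge1/2\},
\]
and put $\v:=\u_{Y'}-\u_Y$. Both sets have $\Omega_\beta(n)$ elements, so Lemma~\ref{lem:necessary}(b) gives
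\begin{equation}
|B\v|\le2ns\norm{\v}_\infty=O_\beta(\kappa\tau).
\label{eq:tight}
\end{equation}

We now compute $B\v$ directly. Let $A:=(D\v)(i_1)$. By Lemma~\ref{lem:cross}, $D(i_1,j)\ge\Delta^4+\Omega(\eps)$ on $Y'$. By \eqref{eq:Dcross}, $D(i_1,j)=\Delta^4+O(\beta\eps)$ on $Y$. Thus $A=\Omega(\eps)$ for small $\beta$. The entries of $D\v$ are $A+O(\beta\eps)$ on $C_1$ by \eqref{eq:lip}, and $O(\kappa\eps)$ elsewhere by \eqref{eq:Dsame}. So $G\v=JD\v$ is entrywise within $O(\beta\eps)$ of $A\h$. For small $\beta$, Lemma~\ref{lem:spectrum} gives
\[
|\q_1^TG\v|\ge A|\h^T\q_1|-O(\beta\eps\sqrt n)=\Omega(\eps\sqrt n).
\]
By \eqref{eq:coord}, $|B\v|=\Omega(\eps/\Delta^2)=\Omega(\tau)$. This contradicts \eqref{eq:tight} for small $\kappa$, and Theorem~\ref{thm:three} follows.\qed

\subsection{Two clusters (proof of Theorem~\ref{thm:two})}

Keep the labels $C_2,C_3$ for the two clusters. Put $C_1:=\emptyset$, $\bchi=\h:=0$ and $\eps:=\tau^\alpha$. Lemma~\ref{lem:geometry} holds for $C_2$ and $C_3$ with the same proof, which did not use \eqref{eq:scales}. The hypothesis says that $\delta^2\le\kappa\tau$, so part (c) gives $\LF(i,j)=O(\tau(\norm{\p_i-\p_j}+\kappa))$ for all $i,j$. Hence \eqref{eq:lip} holds for all $i,j$.

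Let $Y,Y'\subseteq C_2$ index the samples within distance $\rho$ of two opposite corners of $S_2$, and put $\v:=\u_Y-\u_{Y'}$. Here $\rho\in[\kappa,1/4]$ is a small constant that depends only on $d$. The entries of $D$ are $\Omega(\eps)$ on $Y\times Y'$ by part (d), and $O(\rho\eps)$ on $Y\times Y$ and $Y'\times Y'$. Thus $-\v^TG\v=\Omega(\eps)$. Since $\norm{\v}^2=O(1/n)$, we get $|\mu_1|=\Omega(n\eps)$.

Suppose a clustering is accurate. Claim~\ref{cl:pure} is now vacuous, so \eqref{eq:close} and Claim~\ref{cl:flat} follow as before. Claim~\ref{cl:flat} with $l=1$ gives $1=\norm{\q_1}=O_\beta(\kappa^{1/(2d+2)})$, which is false for small $\kappa$.\qed

\section{Proofs of the corollaries}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Put $X:=\Delta^2/\delta^4$, and note that $X\ge\delta^{-2}\ge1$. The upper bounds follow from Theorem~\ref{thm:upper}. Each lower bound is trivial while its right side is bounded, so we may assume that the right side is large. Theorem~\ref{thm:two} with $n=\lfloor(\kappa/\delta^2)^d\rfloor$ gives $N_\alpha=\Omega(\delta^{-2d})$. This settles $N_1$. It also settles $N_2$ when $\kappa\Delta^2<2\delta^2$, since then $\delta^{-2}>\kappa X/2$.

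If $\kappa\Delta^2\ge2\delta^2$, take $n=\lfloor(\kappa X)^d\rfloor$. Then $n(\kappa\Delta^2)^d\ge\frac12(\kappa\Delta^2/\delta^2)^{2d}\ge1$. Also $\Delta^3\le X^{3/2}\le n$ for large $X$, because $\delta\le1$ and $d\ge2$. So \eqref{eq:window} holds, and Theorem~\ref{thm:three} gives $N_2>n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:harm}]
The range of $n$ is nonempty for large $\Delta$ because $2d>3$. In the original coordinates the clusters have diameter at most $\sqrt d$, and with high probability they have size at least $0.3n$. Their centroids lie in the convex sets $S_k$ and so are at least $\delta$ apart. Lemma~\ref{lem:sufficient} applies with $p_0=0.3$ and $R=\delta$. The statement about the re-embedded points is Theorem~\ref{thm:three}.
\end{proof}

\end{document}
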